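\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\ct}{ct}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[The size of exact lifted convexifications]{The size of exact lifted convexifications for convex quadratic optimization with indicator variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The standard semidefinite relaxations for convex quadratic optimization with nonnegative variables and indicators replace $yy'$ by a matrix variable and constrain it independently of the objective. We determine, up to polynomial equivalence, how large such a relaxation must be in order to be exact, for every connected support graph that is not a tree. The answer is the number of connected vertex sets of the graph. The lower bound is unconditional, allows arbitrary auxiliary variables and matrix inequalities, and needs only one positive cross product in the objective. For a star with one added edge, the problem reduces to $O(n)$ convex quadratic programs, but every exact relaxation has size at least $2^{n/2-O(\log n)}$.
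\end{abstract}

\maketitle

\section{Introduction}

Given $a,b\in\R^n$ and a positive semidefinite (PSD) matrix $Q$, the convex quadratic problem with indicators is
\begin{equation}\tag{QI}
\min\{a'x+b'y+y'Qy:(x,y)\in\I_n\},
\end{equation}
where
\[
\I_n=\{(x,y)\in\{0,1\}^n\times\R^n_+:\ y_i(1-x_i)=0,\ i\in[n]\}.
\]
Many of its strongest relaxations are \emph{lifted}. They minimize $a'x+b'y+\ip{Q}{Y}$ over a convex set of triples $(x,y,Y)$, where $Y$ stands for $yy'$ and the set does not depend on $(Q,a,b)$. Shor's relaxation, the optimal perspective relaxation \cite{DCL} and the optimal rank-one relaxation \cite{AG19} are of this type.

Han, G\'omez and Atamt\"urk \cite{HGA} convexify a bivariate quadratic with a positive cross product, complementing the negative case in \cite{AG18,AGH}. From the two hulls they build a lifted semidefinite program (SDP), \textsf{OptPairs}. It is exact for $n=2$, and it dominates every decomposition of $Q$ into $2\times2$ blocks and a PSD remainder, such as those in \cite{FGH}. Related lifted hulls for $n=2$ appear in \cite{AB,DK}. This raises the question of how far the approach can go. When $Q$ is sparse, can larger blocks, further products of variables, or any other conic constraints turn the bivariate hulls into an exact relaxation of moderate size?

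Results for neighboring problems suggest that sparsity should help. For binary quadratic optimization, bounded treewidth gives an exact linear program of linear size; see \cite{AFHMS}. For box-constrained quadratic optimization, Khajavirad \cite{Kha} gives conditions on the graph that guarantee an exact lifted SDP of polynomial size. With indicators and sign-unrestricted variables, the problem is solvable in polynomial time on trees \cite{BFGK}. In that setting the hull of the epigraph of one fixed quadratic is described in \cite{WAGK}, and it is compact for paths \cite{LFGK} and for trees with a bounded number of leaves \cite{CFGHL}.

Lower bounds for general SDPs come mainly from two sources. The first is the work of Lee, Raghavendra and Steurer \cite{LRS} on combinatorial polytopes, followed by exponential bounds for constraint satisfaction \cite{KL} and for perfect matching \cite{OAI}. The second is real algebraic geometry. Scheiderer \cite{Sch} and Bodirsky, Kummer and Thom \cite{BKT} show that certain convex sets have no SDP representation of any size. Problem (QI) always has a finite exact relaxation, so the latter results do not apply to it directly. We develop a quantitative form of the method of \cite{BKT}, which gives lower bounds without embedding a hard polytope.

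\subsection*{Contributions}
Let $G=([n],E)$ be a graph. A matrix $Q$ is \emph{supported on $G$} if $Q_{ij}=0$ for all nonadjacent $i\ne j$. Only the entries $Y_{ii}$ and $Y_{ij}$, $ij\in E$, then matter, and $Y$ denotes this list of entries. An \emph{SDP set} is a set
\begin{equation}\label{eq:sdpset}
\cR=\{(x,y,Y):\ \exists z \text{ with } (x,y,Y,z)\in\mathcal L,\ A(x,y,Y,z)\succeq0\},
\end{equation}
where $\mathcal L$ is an affine space and $A$ is an affine, symmetric, block-diagonal matrix function. If the blocks have orders $n_1,n_2,\dots$, the \emph{size} is $\sum_j n_j(n_j+1)/2$. Linear and conic quadratic constraints are special cases, and arbitrary real coefficients are allowed.

We call $\cR$ a \emph{relaxation} if it contains $(x,y,yy')$ for all $(x,y)\in\I_n$. It is \emph{exact for $Q$} if, for all $a$ and $b$, the infimum of $a'x+b'y+\ip QY$ over $\cR$ equals the optimal value of (QI). Let $c(G)$ be the number of nonempty vertex sets that induce a connected subgraph of $G$.

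\begin{theorem}\label{thm:main}
Let $G$ be a connected graph on $n$ vertices.
\begin{enumerate}
\item[(i)] There is a relaxation of size $O(c(G)^2)$ that is exact for every PSD matrix supported on $G$.
\item[(ii)] Suppose that $G$ is not a tree. If a relaxation is exact for every positive definite matrix that is supported on $G$ and has at most one positive entry above the diagonal, then its size is at least
\[
c(G)^{1/18}/n-1.
\]
\end{enumerate}
\end{theorem}

Part (ii) is the main result. We highlight two consequences and the tool behind them.

\subsubsection*{1. A characterization of compact exact relaxations}
A family of connected graphs other than trees has exact relaxations of polynomial size if and only if its graphs have polynomially many connected sets. Thus no lifted construction improves more than polynomially on listing the possible components of the support of $x$. Cycles have compact exact relaxations. Pentadiagonal matrices, ladders, grids and all connected graphs of minimum degree at least three require size $2^{\Omega(n)}$.

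\subsubsection*{2. An easy problem with no compact exact relaxation}
Join two leaves of a star by an edge. On this graph (QI) reduces to $O(n)$ convex quadratic programs. Every exact relaxation nevertheless has size at least $2^{(n-3)/2}/\sqrt n-1$.

\subsubsection*{3. A rank method for SDP lower bounds}
An exact relaxation of size $s$ yields sum-of-squares certificates with fractional exponents. We show that quadratic measurements of these certificates span a space of dimension at most $s+1$.

\subsection*{Outline}
Section~\ref{sec:upper} proves part (i). Section~\ref{sec:cert} develops the rank method. Section~\ref{sec:triangle} applies it to graphs with a triangle. Section~\ref{sec:general} derives part (ii) and works out the examples. Section~\ref{sec:concl} states what remains open.

\subsection*{Notation}
The symbol $\circ$ denotes the entrywise product, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A \emph{quadratic function} is a function $f(x,y)=a_0+a'x+b'y+y'Qy$ with $Q$ supported on the graph at hand. An SDP set $\cR$ \emph{certifies} $f$ if the linearization $a_0+a'x+b'y+\ip QY$ is nonnegative on $\cR$. It \emph{covers} a set $X\subseteq\{0,1\}^n$ if it contains $(x,y,yy')$ whenever $x\in X$ and $0\le y\le x$.

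\section{A formulation indexed by connected sets}\label{sec:upper}

The upper bound combines disjunctive programming \cite{CS} with the linear description of a dynamic program \cite{MRC}.

For a connected set $W$, let $j(W)$ be its smallest vertex. A \emph{move} is a pair $(W,C)$ in which either $C=\emptyset$, or $C$ is connected and $j(W)\in C\subseteq W$. In the first case delete $j(W)$ from $W$. In the second case delete $C$ and all its neighbors. The components of what remains are the \emph{successors} of the move.

Introduce a variable $\mu_{W,C}\ge0$ for each move. For each connected set $W$ impose
\begin{equation}\label{eq:flow}
\sum_C\mu_{W,C}-\sum_{\substack{(W',C')\text{ with}\\ \text{successor }W}}\mu_{W',C'}=\begin{cases}1&\text{if }W=[n],\\0&\text{otherwise.}\end{cases}
\end{equation}
For each connected set $C$, introduce a vector $y^C$ and a matrix $Y^C$ indexed by $C$, and impose
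\begin{equation}\label{eq:blocks}
\lambda_C=\sum_W\mu_{W,C},\qquad y^C\ge0,\qquad
\begin{pmatrix}\lambda_C&(y^C)'\\y^C&Y^C\end{pmatrix}\succeq0.
\end{equation}
Finally, set
\begin{equation}\label{eq:link}
x_i=\sum_{C\ni i}\lambda_C,\qquad y_i=\sum_{C\ni i}y^C_i,\qquad Y_{ij}=\sum_{C\ni i,j}Y^C_{ij}.
\end{equation}

\begin{proposition}\label{prop:upper}
System \eqref{eq:flow}--\eqref{eq:link} is a relaxation of size $O(c(G)^2)$, and it is exact for every PSD matrix supported on $G$.
\end{proposition}

\begin{proof}
The size is $O(c(G)^2+n^2c(G))$. The paths of a spanning tree show that $c(G)\ge n(n+1)/2$, which gives the stated bound.

Let $(x,y)\in\I_n$. Start from $W=[n]$, let $C$ be the component of the support of $x$ containing $j(W)$, or $\emptyset$ if there is none, and continue with the successors. Each component of the support is chosen exactly once. Put $\mu=1$ on the chosen moves, put $y^C=y_C$ and $Y^C=y_Cy_C'$ on the chosen components, and set all other variables to zero. This solution projects to $(x,y,yy')$.

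For exactness we may assume that (QI) is bounded. Let $\phi(C)$ be its optimal value when the support of $x$ equals $C$. Let $\psi(W)$ be its optimal value when the support is contained in $W$. No edge joins two of the sets formed by $C$ and the successors of $(W,C)$. Therefore
\[
\phi(C)\ge\psi(W)-\sum_{W'\text{ successor of }(W,C)}\psi(W').
\]
Multiplying by $\mu_{W,C}$, summing and using \eqref{eq:flow} gives $\sum_C\lambda_C\phi(C)\ge\psi([n])$. By \eqref{eq:blocks} and $Q\succeq0$, the variables of $C$ contribute at least $\lambda_C\phi(C)$ to the linearized objective. The relaxation therefore has value at least $\psi([n])$.
\end{proof}

\section{Certificates from small relaxations}\label{sec:cert}

An inequality valid on $\I_n$ stays valid when the continuous variables are rescaled. A relaxation must handle all these rescalings with the same constraints, and this forces its certificates into a special form.

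Let $\cP_k$ be the span of the monomials $y^\gamma$ with $\gamma\in\frac1k\mathbb Z^n$, $\gamma\ge0$ and $\sum_i\gamma_i\le1$. This space has finite dimension. Hence the largest coefficient, the maximum over the unit cube, and the $L^2$ norm over the unit cube are equivalent norms on it. We use this fact repeatedly.

The existence of fractional-exponent certificates, and the use of Hahn series to study them, are modeled on \cite{BKT}. Our addition is the dimension bound in part (b) below.

\begin{lemma}\label{lem:cert}
Let $\cR$ be an SDP set of size $s$ that covers $X$. Let $\cF$ be the set of quadratic functions $f$ such that $\cR$ certifies $f(x,d\circ y)$ for every vector $d>0$. There is an even integer $k$, and there are vectors $g^f_x$ of a fixed length with entries in $\cP_k$, for $f\in\cF$ and $x\in X$, with the following properties.
\begin{enumerate}
\item[(a)] $\|g^f_x(y)\|^2=f(x,x\circ y)$ for all $y\ge0$.
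\item[(b)] Call a function $T:\cF\to\R$ a \emph{test} if it is a finite sum
\[
T(f)=\sum_j\|\Lambda_j\,g^f_{x^j}\|^2,
\]
where $x^j\in X$ and each $\Lambda_j$ is a linear functional on $\cP_k$, applied entrywise. Then any $s+2$ tests are linearly dependent.
\end{enumerate}
\end{lemma}

\begin{proof}
Append to $A$ in \eqref{eq:sdpset} a $1\times1$ block equal to $1$. Symmetric matrices with the resulting block pattern form a space of dimension $s+1$. Every affine function that is nonnegative on $\cR$ equals $\ip{B}{A(x,y,Y,z)}$ on all feasible $(x,y,Y,z)$, for some $B\succeq0$ with this pattern. This is the standard factorization \cite{GPT}. To obtain it, restrict $A$ to the smallest face of the cone that contains its feasible values. That face is self-dual in its span and Slater's condition holds there, so conic duality applies.

\emph{A real closed field.} Order $\mathbb Q^n$ lexicographically. Let $\K$ consist of the formal series $\sum_\gamma c_\gamma\epsilon^\gamma$ with real coefficients whose support is well ordered and lies in $\frac1k\mathbb Z^n$ for some $k$. It is a directed union of Hahn series fields, so it is henselian. Its value group $\mathbb Q^n$ is divisible and its residue field is $\R$. Such a field is real closed \cite[\S4.3]{EP}. By Tarski's transfer principle, a first-order statement with real parameters that holds in $\R$ also holds in $\K$.

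The elements $\epsilon_1,\dots,\epsilon_n$ are positive infinitesimals. Call an element \emph{bounded} if its absolute value is at most some real number. Taking the constant term is a ring homomorphism $\ct$ from the bounded elements to $\R$. For each real vector $\eta>0$, the substitution $\epsilon^\gamma\mapsto\eta^\gamma\epsilon^\gamma$ is an order-preserving automorphism $\theta_\eta$ of $\K$ that fixes $\R$.

\emph{Part (a).} Fix $x\in X$. By transfer, the point $(x,y,yy')$ with $y=x\circ\epsilon$ extends to a feasible point over $\K$. Write its matrix $A$ as $W_xW_x'$ with $W_x$ block diagonal. Choose an even $k$ such that all exponents in the finitely many matrices $W_x$ lie in $\frac1k\mathbb Z^n$. Applying $\theta_\eta$ gives a feasible point with $y=x\circ\eta\circ\epsilon$ and matrix $\theta_\eta(W_x)\theta_\eta(W_x)'$.

Let $f\in\cF$. For every real $d>0$, the linearization of $f(x,d\circ y)$ has a multiplier $B$ as above. By transfer, the same is true for $d=(1/\epsilon_1,\dots,1/\epsilon_n)$. Write this multiplier as $B^f=C'C$. Then
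\[
f(x,x\circ\eta)=\|C\,\theta_\eta(W_x)\|^2\qquad\text{for all real }\eta>0.
\]
The left side is real, so the entries of $C\theta_\eta(W_x)$ are bounded. Expand $C=\sum_\gamma C_\gamma\epsilon^\gamma$ and $W_x=\sum_\gamma W_{x,\gamma}\epsilon^\gamma$, and define
\[
g^f_x(\eta)=\ct\bigl(C\theta_\eta(W_x)\bigr)=\sum_\gamma C_{-\gamma}W_{x,\gamma}\,\eta^\gamma,
\]
viewed as a vector. The sum is finite because both supports are well ordered. Since $\ct$ is a homomorphism, $\|g^f_x(\eta)\|^2=f(x,x\circ\eta)$.

If $\gamma$ is a vertex of the Newton polytope of $g^f_x$, then $\eta^{2\gamma}$ has a positive coefficient in $\|g^f_x\|^2$. As $f$ is quadratic, all exponents of $g_x^f$ satisfy $\gamma\ge0$ and $\sum_i\gamma_i\le1$. So its entries lie in $\cP_k$, and the identity extends to $\eta\ge0$ by continuity.

\emph{Part (b).} Every linear functional on $\cP_k$ is a finite real combination of evaluations at positive points. Hence $\Lambda_jg^f_{x^j}=\ct(CV_j)$, where $V_j$ is a real combination of matrices $\theta_\eta(W_{x^j})$ and does not depend on $f$. It follows that
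\[
T(f)=\ct\ip{B^f}{A_T},\qquad A_T=\sum_jV_jV_j',
\]
and that $\ip{B^f}{A_T}$ is bounded. The matrices $A_T$ lie in a $\K$-space of dimension $s+1$. For any $s+2$ tests and any $s+2$ functions, the matrix with entries $\ip{B^f}{A_T}$ therefore has determinant zero. Applying $\ct$ shows that the matrix with entries $T(f)$ is singular. Since the functions were arbitrary, the tests are linearly dependent.
\end{proof}

The integer $k$ and the coefficients of a dependence in (b) do not depend on $f$. We will first fix the dependences and then send the data of $f$ to infinity.

\section{A lower bound for graphs with a triangle}\label{sec:triangle}

In this section the graph $H$ has a triangle $\{0,p,q\}$, and $N$ is the set of its other vertices. We write $v$ and $w$ for the continuous variables of $p$ and $q$, and reserve $y$ for those of $N\cup\{0\}$. Let $X$ be the set of binary vectors with $x_0=x_p=x_q=1$, and let
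\[
\cS=\{S\subseteq N:\ S\cup\{0\}\text{ is connected}\}.
\]

We construct a valid inequality for each $S\in\cS$. Informally, its certificate must use the constraint $v\ge0$ when all indicators of $S$ equal one, and cannot use it when one of them is zero. The multiplier of $v\ge0$ then behaves like $\prod_{j\in S}x_j$, and these products are linearly independent. Two difficulties have to be handled: the multiplier may depend on $y$, and other fractional powers may cancel it.

\subsection{Certificates for a bivariate quadratic}

Fix an even $k$. Consider a vector
\[
g(v,w)=\sum_{\alpha,\beta}g_{\alpha,\beta}\,v^\alpha w^\beta,\qquad \alpha,\beta\in\tfrac1k\mathbb Z_+,\quad \alpha+\beta\le1,
\]
such that, for some reals $D$ and $\omega$,
\begin{equation}\label{eq:biv}
\|g(v,w)\|^2=(v-w-D)^2+w+\omega\qquad(v,w\ge0).
\end{equation}
Call $(\alpha,\beta)$ \emph{high} if $\alpha+\beta>1/2$ and $(\alpha,\beta)\notin\{(1,0),(0,1)\}$. Define
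\[
\hi(g)=\Bigl(\sum_{(\alpha,\beta)\text{ high}}\|g_{\alpha,\beta}\|^2\Bigr)^{1/2},\qquad \rho(g)=\|g_{1/2,0}\|^2.
\]
The first lemma shows that the high terms are small when $D$ is large.

\begin{lemma}\label{lem:ray}
If \eqref{eq:biv} holds with $D\ge1$, then
\[
\hi(g)=O\bigl((1+|\omega|/D)^{1/2}D^{-1/k}\bigr),
\]
with a constant independent of $D$ and $\omega$.
\end{lemma}

\begin{proof}
For $\xi\in[0,1]$, the vector
\[
g(D(1+\xi),D\xi)=\sum g_{\alpha,\beta}D^{\alpha+\beta}(1+\xi)^\alpha\xi^\beta
\]
has squared norm $D\xi+\omega\le D+|\omega|$.

The functions $(1+\xi)^\alpha\xi^\beta$ with $\alpha<1$ are linearly independent. Indeed, analytic continuation along a loop that encircles $-1$ but not $0$ multiplies them by $e^{2\pi\sqrt{-1}\,\alpha}$. This separates different values of $\alpha$, and for fixed $\alpha$ the powers $\xi^\beta$ are independent. The only remaining function is $1+\xi$. It is the sum of the functions with exponents $(0,0)$ and $(0,1)$, neither of which is high.

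Equivalence of norms now gives $\|g_{\alpha,\beta}\|D^{\alpha+\beta}=O((D+|\omega|)^{1/2})$ for every high exponent. Such an exponent has $\alpha+\beta\ge1/2+1/k$.
\end{proof}

The second lemma shows that, in the absence of high terms, $\rho(g)$ acts as the multiplier of $v\ge0$. For a parameter $L\to\infty$, call a quantity \emph{$L$-negligible} if it is $O(L^{-j})$ for every fixed $j$.

\begin{lemma}\label{lem:mult}
Suppose that \eqref{eq:biv} holds, that $|D|$ and $|\omega|$ are at most $L^{O(1)}$, and that $\hi(g)$ is $L$-negligible. Then
\[
\rho(g)\le1+o(1)\qquad\text{and}\qquad \rho(g)\,D\le\omega+o(1).
\]
\end{lemma}

\begin{proof}
Write $\approx$ for equality of all coefficients up to negligible errors. All coefficients of $g$ are at most $L^{O(1)}$, so $\approx$ is preserved by the products below. Square roots of negligible quantities are also negligible.

We have $g\approx g_{1,0}v+g_{0,1}w+h$, where $h$ has degree at most $1/2$. The terms of degree two in \eqref{eq:biv} give $\|g_{1,0}v+g_{0,1}w\|^2\approx(v-w)^2$. Thus $\|g_{1,0}\|\approx1$ and $g_{1,0}+g_{0,1}\approx0$. So $g\approx(v-w)e+h$ for a unit vector $e$.

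Write $h=\mu e+h^\perp$, where $\mu$ is a scalar function with constant term $\mu_0$ and $h^\perp$ is orthogonal to $e$. The terms in \eqref{eq:biv} of degree strictly between one and two give $(v-w)(\mu-\mu_0)\approx0$. Multiplication by $v-w$ is injective on a fixed finite-dimensional space, so $\mu\approx\mu_0$. Subtracting $(v-w+\mu_0)^2$ from \eqref{eq:biv} yields
\[
\|h^\perp\|^2\approx\pi v+(1-\pi)w+\zeta,\qquad \pi=-2(D+\mu_0),\quad \zeta=D^2+\omega-\mu_0^2.
\]
Since $h^\perp$ has degree at most $1/2$, the coefficients of $v$, $w$ and $1$ in $\|h^\perp\|^2$ are the squared norms of its coefficients of $v^{1/2}$, $w^{1/2}$ and $1$. Up to negligible errors, therefore, $\pi=\rho(g)$, $\pi\le1$ and $\zeta\ge0$. The identity $\omega-\pi D=\zeta+(D+\mu_0)^2$ gives the second claim.
\end{proof}

\subsection{A family of valid inequalities}\label{sec:ineq}

We arrange the members of $\cS$ as the leaves of a binary \emph{search tree}. A node is a pair $(I,O)$ of disjoint subsets of $N$, and the root is $(\emptyset,\emptyset)$. If some vertex of $N\setminus(I\cup O)$ is adjacent to $I\cup\{0\}$, let $j$ be the smallest one. The node then has left child $(I,O\cup\{j\})$ and right child $(I\cup\{j\},O)$. Otherwise the node is a leaf, which we identify with $I$. Each member of $\cS$ is exactly one leaf, and the depth is at most $|N|$.

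Fix $S\in\cS$. Rename its elements $1,\dots,m$ in the order in which they are added on the way to the leaf $S$. Every set $\{0,\dots,j\}$ is then connected.

Let $P$ be the identity plus the Laplacian of the subgraph induced by $\{0,\dots,m\}$. Let $P=U'U$ be its Cholesky factorization, with $U$ upper triangular. Schur complements of $P$ have nonpositive off-diagonal entries, and hence so does $U$. Consequently $M=U^{-1}$ is upper triangular and nonnegative. Moreover,
\begin{equation}\label{eq:Mpos}
M_{0j}>0\qquad(j=0,\dots,m).
\end{equation}
To see this, note that the principal submatrix of $P$ on $\{0,\dots,j\}$ is an irreducible Stieltjes matrix. Its inverse is entrywise positive, and the $(0,j)$ entry of that inverse is $M_{0j}M_{jj}$.

For $\tau\ge1$ define
\[
\delta_j=\exp(\tau^{m+2-j})\quad(j=0,\dots,m+1),\qquad y^*=M(\delta_0,\dots,\delta_m)'.
\]
Thus $\delta_{j-1}=\delta_j^{\,\tau}$. Also $y^*>0$, and $y^*_j=\Theta(\delta_j)$ as $\tau\to\infty$. Put
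\begin{align}
\sigma(x,y)&=\sum_{j=0}^m\Bigl[(Uy)_j^2-2\delta_j(Uy)_j+\delta_j^2x_j+(1-x_j)\Bigr],\label{eq:sigma}\\
D(y)&=y_0^*-y_0-1,\notag\\
f_{S,\tau}(x,y,v,w)&=\sigma(x,y)+(v-w-D(y))^2+w.\label{eq:f}
\end{align}
The brackets in \eqref{eq:sigma} are simple rank-one inequalities for nonnegative variables, of the kind studied in \cite{AG23}. The quadratic part of $f_{S,\tau}$ is
\[
y'Py+(y_0+v-w)^2.
\]
It is PSD and supported on $H$, and its only positive cross product is $y_0v$.

\begin{lemma}\label{lem:valid}
At every point of the indicator set with $x\in X$, we have $f_{S,\tau}\ge1/2$.
\end{lemma}

\begin{proof}
If $x_j=1$, the $j$th bracket in \eqref{eq:sigma} equals $((Uy)_j-\delta_j)^2$. If $x_j=0$, then $y_j=0$, so $(Uy)_j\le0$ and the bracket is at least $1$. We may therefore assume $x_0=\dots=x_m=1$. Then
\[
\sigma=(y-y^*)'P(y-y^*)\ge t^2,\qquad\text{where } t=y_0-y_0^*.
\]
It follows that
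\[
f_{S,\tau}\ge t^2+(v-w+1+t)^2+w\ge\tfrac12(v-w+1)^2+w=\tfrac12+\tfrac12(v-w)^2+v.\qedhere
\]
\end{proof}

\subsection{Estimates for the certificates}

Fix $\kappa>0$. For the rest of this section, let $\cR$ be an SDP set of size $s$ with the following property.
\begin{equation}\label{eq:hyp}
\parbox{0.84\textwidth}{$\cR$ covers $X$, and it certifies $f_{S,\tau}-\kappa$ for all $S\in\cS$ and $\tau\ge1$, under every positive rescaling of the continuous variables.}
\end{equation}
Apply Lemma~\ref{lem:cert} to $\cR$. For $J\subseteq N$, let $x^J\in X$ have support $J\cup\{0,p,q\}$. Write $g^f_J[u]$ for the certificate $g^f_{x^J}$ as a function of $(v,w)$, with its other arguments fixed at $u\in\R_+^{N\cup\{0\}}$.

Given $S$, set $y^*_j=1$ for $j\in N\setminus S$. We study the rescaled function
\begin{equation}\label{eq:fhat}
\hat f(x,u,v,w)=f_{S,\tau}(x,y^*\circ u,v,w)-\kappa,
\end{equation}
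which belongs to $\cF$. We abbreviate $g^{\hat f}_J[u]$ to $g_J[u]$. This vector satisfies \eqref{eq:biv} with
\[
D=D(y),\qquad \omega=\sigma(x^J,y)-\kappa,\qquad y=x^J\circ y^*\circ u.
\]
All asymptotic notation below refers to $\tau\to\infty$, with $H$, $\cR$ and $\kappa$ fixed.

Say that $J$ \emph{first misses} $i\in[m]$ if $1,\dots,i-1\in J$ and $i\notin J$. In that case call $u$ \emph{admissible} if $u_0=\dots=u_{i-1}=1$ and all its other entries lie in $[0,\tau]$. Let
\[
\bar y=M(\delta_0,\dots,\delta_{i-1},0,\dots,0)'.
\]
This vector is supported on $\{0,\dots,i-1\}$. It satisfies $0\le\bar y_j\le y_j^*$ and $y_j^*-\bar y_j=O(\delta_i)$ for $j=0,\dots,m$. Let $\bar u$ be obtained from $u$ by replacing $u_j$ with $\bar y_j/y^*_j$ for $j=0,\dots,i-1$.

\begin{lemma}\label{lem:est}
Suppose that $J$ first misses $i$. The following estimates hold uniformly over admissible $u$.
\begin{enumerate}
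\item[(a)] At $\bar u$ we have $D=\Theta(\delta_i)$ and $|\omega|\le\delta_i^{1+o(1)}$. If in addition $u_{i+1}=\dots=u_m=0$, then $|\omega|\le\delta_i^{o(1)}$.
\item[(b)] The coefficients of degree at least $1/2$ in $g_J[u]$ and $g_J[\bar u]$ differ by $O(\delta_i\delta_{i-1}^{-1/2})$, which is $\delta_i$-negligible.
\item[(c)] $\hi(g_J[u])\le\delta_i^{-1/k+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only the coordinates $0,\dots,m$ of $y$ enter $D$ and $\omega$.

(a) At $\bar u$ we have $y=\bar y+z$, where $z$ is supported on $\{i+1,\dots,m\}$ and $\|z\|=O(\tau\delta_{i+1})\le\delta_i^{o(1)}$. By \eqref{eq:Mpos},
\[
D=\sum_{j=i}^mM_{0j}\delta_j-1=\Theta(\delta_i).
\]
For $j<i$, the $j$th bracket in \eqref{eq:sigma} is $(Uz)_j^2$. For $j>i$, it involves only $(Uz)_j$ and $\delta_j$. All these brackets are at most $\delta_i^{o(1)}$. The $i$th bracket is $(Uz)_i^2-2\delta_i(Uz)_i+1$. It is at most $\delta_i^{1+o(1)}$, and it equals $1$ if $z=0$.

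(b) Pass from $u$ to $\bar u$ one coordinate at a time. Consider the step for a coordinate $j<i$, and let $u_j$ range over $[0,1]$ with the other coordinates fixed at their current values. Throughout this range, $y_l-y_l^*=O(\delta_j)$ for $l=0,\dots,m$. Hence $D=O(\delta_j)$ and $(Uy)_l=\delta_l+O(\delta_j)$.

Every bracket in \eqref{eq:sigma} is then $O(\delta_j^2)$. For $l\le j$ this holds because $x^J_l=1$, and for $l>j$ it holds because $\delta_l\le\delta_j$. So the certificate has norm $O(\delta_j)$ for $u_j\in[0,1]$ and $v,w\in[0,\delta_j]$.

View the coefficient of $v^\alpha w^\beta$ as a combination of powers of $u_j$. By equivalence of norms, that combination has coefficients $O(\delta_j^{1-\alpha-\beta})$. If $\alpha+\beta\ge1/2$, its derivative on $[1/2,1]$ is thus $O(\delta_j^{1/2})$. The step moves $u_j$ from $1$ by $O(\delta_i/\delta_j)$. It therefore changes the coefficient by $O(\delta_i\delta_j^{-1/2})$, and $\delta_j\ge\delta_{i-1}=\delta_i^\tau$.

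(c) Lemma~\ref{lem:ray} and (a) give the bound at $\bar u$. Part (b) transfers it to $u$.
\end{proof}

\subsection{The size bound}

We can now prove the central estimate. It uses Lemma~\ref{lem:cert}(b) twice, first to remove the high terms and then to remove the multiplier of $v\ge0$.

\begin{proposition}\label{prop:lower}
If an SDP set of size $s$ satisfies \eqref{eq:hyp} for some $\kappa>0$, then
\[
|\cS|\le(|N|+1)(s+1)^2.
\]
\end{proposition}

\begin{proof}
Let $r=s+1$ and suppose that $|\cS|>(|N|+1)r^2$. Call a node of the search tree \emph{heavy} if it has more than $r$ leaves below it. Call a heavy node \emph{minimal} if it has no heavy child.

There are more than $r$ minimal heavy nodes. Otherwise the heavy nodes would be covered by at most $r$ paths from the root, each with at most $|N|$ nodes. Each such path has at most $|N|+1$ children off the path. Every leaf lies below a non-heavy child of a heavy node, so there would be at most $r(|N|+1)r$ leaves.

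\emph{Step 1: two linear dependences.} For a node $\nu=(I,O)$ and a leaf $J$, define
\[
\Theta_\nu(f)=\sum_{J'\text{ leaf below }\nu}\int\hi\bigl(g^f_{J'}[u]\bigr)^2\,du,\qquad \rho_J(f)=\rho\bigl(g^f_J[\mathbf 1]\bigr).
\]
In the integral, $u_j=1$ for $j\in I\cup\{0\}$ and the other coordinates range over $[0,1]$. Both expressions are tests, because a PSD quadratic form on $\cP_k$ is a sum of squares of linear functionals.

No minimal heavy node lies below another, so they are ordered from left to right. By Lemma~\ref{lem:cert}(b), one of them, $\nu=(I,O)$, satisfies
\begin{equation}\label{eq:dep1}
\Theta_\nu=\sum_{\nu'}c_{\nu'}\Theta_{\nu'}\quad\text{on }\cF,
\end{equation}
where $\nu'$ runs over the minimal heavy nodes to the left of $\nu$. Since $\nu$ is heavy, some leaf $S$ below it satisfies
\begin{equation}\label{eq:dep2}
\rho_S=\sum_Jc_J\rho_J\quad\text{on }\cF,
\end{equation}
where $J$ runs over the leaves below $\nu$ to the left of $S$. The coefficients are fixed real numbers, and either sum may be empty.

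We evaluate both identities at the function $\hat f$ in \eqref{eq:fhat} for this $S$. In the numbering of \S\ref{sec:ineq}, $I=\{1,\dots,\ell\}$ for some $\ell\le m$.

\emph{Step 2: high terms are small below $\nu$.} Let $\nu'=(I',O')$ occur in \eqref{eq:dep1}. The last common ancestor of $\nu'$ and $\nu$ branches on a vertex $i\le\ell$. Hence $\{1,\dots,i-1\}\subseteq I'$ and $i\in O'$. Every leaf below $\nu'$ therefore first misses $i$, and all integration points in $\Theta_{\nu'}$ are admissible. Lemma~\ref{lem:est}(c) and \eqref{eq:dep1} give
\[
\Theta_\nu(\hat f)\le\delta_\ell^{-2/k+o(1)}.
\]
By equivalence of norms, and since $\tau\le\delta_\ell^{o(1)}$, we obtain
\begin{equation}\label{eq:smallhigh}
\hi(g_J[u])\le\delta_\ell^{-1/k+o(1)}
\end{equation}
for every leaf $J$ below $\nu$ and every $u$ with $u_0=\dots=u_\ell=1$ and other entries in $[0,\tau]$.

\emph{Step 3: the right side of \eqref{eq:dep2} tends to zero.} Let $J$ occur in \eqref{eq:dep2}. It first misses some $i>\ell$. For $\lambda\in[0,\tau]$, let $u^\lambda$ equal $1$ on $\{0,\dots,i-1\}$ and $\lambda$ elsewhere. This vector is admissible.

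Since $\delta_\ell\ge\delta_i^\tau$, the bound in \eqref{eq:smallhigh} is $\delta_i$-negligible. By Lemma~\ref{lem:est}(b), so is $\hi(g_J[\bar u^\lambda])$. By Lemma~\ref{lem:est}(a), we may apply Lemma~\ref{lem:mult} with $L=\delta_i$. It gives
\[
\rho(g_J[\bar u^\lambda])\le1+o(1)\ \text{ uniformly in }\lambda,\qquad \rho(g_J[\bar u^0])\le\delta_i^{-1+o(1)}.
\]
Let $h(\lambda)$ be the coefficient of $v^{1/2}$ in $g_J[u^\lambda]$. Using Lemma~\ref{lem:est}(b) again, we find that $\|h(\lambda)\|\le1+o(1)$ on $[0,\tau]$ and that $h(0)\to0$.

Now $h(\lambda)=\sum_{j=0}^kh_j\lambda^{j/k}$. Boundedness on $[0,\tau]$ forces $\|h_j\|=O(\tau^{-j/k})$, and $h_0=h(0)\to0$. Hence $\rho_J(\hat f)=\|h(1)\|^2\to0$.

\emph{Step 4: the left side of \eqref{eq:dep2} does not tend to zero.} For $J=S$ and $u=\mathbf 1$ we have $\sigma=0$, so $D=-1$ and $\omega=-\kappa$. By \eqref{eq:smallhigh}, Lemma~\ref{lem:mult} applies with $L=\delta_{m+1}$. Its second inequality gives $\rho_S(\hat f)\ge\kappa-o(1)$. This contradicts \eqref{eq:dep2} and Step 3.
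\end{proof}

\begin{remark}
Every term of \eqref{eq:f}, including each bracket of $\sigma$, is nonnegative on the feasible set. The bound $0$ is thus immediate, while the optimal value is at least $1/2$. Proposition~\ref{prop:lower} holds for every $\kappa>0$. A smaller relaxation therefore cannot guarantee to recover any positive fraction of this difference.
\end{remark}

\section{General support graphs}\label{sec:general}

To reach an arbitrary graph with a cycle, we contract the cycle to a triangle. We then choose the cycle so that many connected sets survive the contraction.

\subsection{Contracting a cycle}

Let $Z$ be the vertex set of a cycle of $G$, split into three nonempty paths $Z_0,Z_p,Z_q$ of that cycle. Let $H$ be the simple graph obtained by contracting these paths to vertices $0,p,q$. Then $H$ has the form considered in \S\ref{sec:triangle}, with $N=[n]\setminus Z$.

\begin{lemma}\label{lem:contract}
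If $G$ has a relaxation of size $s$ that is exact in the sense of Theorem~\ref{thm:main}(ii), then $H$ has an SDP set of size $s$ that satisfies \eqref{eq:hyp} with $\kappa=1/2$.
\end{lemma}

\begin{proof}
Let $\cR$ be the relaxation and let $\chi$ be the contraction map. Let $\cR'$ consist of the triples $(x,y,Y)$ for $H$ with $x_0=x_p=x_q=1$ whose pullback $(x_{\chi(i)},y_{\chi(i)},Y_{\chi(i)\chi(j)})$ lies in $\cR$. This is an SDP set of size $s$, and it covers $X$.

Let $f$ be a positive rescaling of $f_{S,\tau}-1/2$. Lift it to a quadratic function $\tilde f$ for $G$ by assigning each monomial to one preimage of its vertex or edge. Define
\[
\Pi(x,y)=\sum_{ij}(y_i-y_j)^2+\sum_{i\in Z}(1-x_i),
\]
where the first sum runs over the edges of the three paths. On $\I_n$ we have $\Pi\ge0$. Where $\Pi=0$, Lemma~\ref{lem:valid} gives $\tilde f\ge0$.

Fix $\varepsilon>0$ and put
\[
F_t=\tilde f+\varepsilon(1+\|y\|^2)+t\,\Pi.
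\]
The quadratic part of $F_0$ is positive definite on the kernel of the quadratic part of $\Pi$. Hence $F_t$ has a positive definite quadratic part for all $t\ge t_0$, for some $t_0$. It has only one positive cross product.

For large $t$ we also have $F_t\ge0$ on $\I_n$. Otherwise there are points of $\I_n$ with $F_t<0$ along a sequence $t\to\infty$. They are bounded, because $F_{t_0}\le F_t$ on $\I_n$ and $F_{t_0}$ is coercive. A limit point has $\Pi=0$ and $F_0\le0$, which is impossible.

By exactness, $\cR$ certifies $F_t$ for large $t$. The linearization of $\Pi$ vanishes at the pullback of any point of $\cR'$. Letting $\varepsilon\to0$ shows that $\cR'$ certifies $f$.
\end{proof}

\subsection{Choosing the cycle}

\begin{lemma}\label{lem:count}
If $G$ is connected and is not a tree, then $Z$ and its three paths can be chosen so that $c(G)\le4n^3|\cS|^9$.
\end{lemma}

\begin{proof}
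For a cycle $Z$, let $c_Z$ be the number of connected sets containing $Z$. Let $c^*$ be the maximum of $c_Z$ over all cycles.

We first show that $T\setminus Z$ takes at most $nc_Z$ values as $T$ ranges over the connected sets. For each $j\notin Z$, fix a shortest path $P_j$ from $j$ to $Z$. If $T$ meets $Z$, then the connected set $T\cup Z$ determines $T\setminus Z$. If it does not, choose $j\in T$ closest to $Z$. The path $P_j$ meets $T$ only in $j$. So $j$ and the connected set $T\cup P_j\cup Z$ determine $T$. This proves the claim.

If $Z$ is the only cycle of $G$, then $T\cap Z$ is empty, a path of the cycle, or all of $Z$. There are at most $n^2$ such sets, so $c(G)\le n^3c^*$.

Otherwise take two distinct cycles. If they share at least two vertices, their union contains three internally disjoint paths with the same ends. These paths form three cycles with exactly two vertices common to all three. In either case there are at most three cycles whose common intersection has at most two vertices. A connected set $T$ is determined by its differences with these cycles and by its intersection with the common vertices. Thus, in all cases,
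\[
c(G)\le4(nc^*)^3.
\]

Take $Z$ with $c_Z=c^*$ and split it into three paths. Let $T\supseteq Z$ be connected. For each path, form the union of the components of $T\setminus Z$ adjacent to it. Each union, together with its path, is connected, and the three unions determine $T$. For one of the paths there are therefore at least $(c^*)^{1/3}$ different unions. Call that path $Z_0$. Then $|\cS|\ge(c^*)^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Proposition~\ref{prop:upper}. For part (ii), let $s$ be the size of the relaxation and choose the contraction given by Lemma~\ref{lem:count}. Lemma~\ref{lem:contract} and Proposition~\ref{prop:lower} give $|\cS|\le n(s+1)^2$. Hence
\[
c(G)\le4n^{12}(s+1)^{18}\le\bigl(n(s+1)\bigr)^{18}.\qedhere
\]
\end{proof}

\begin{remark}
The proof uses only that $\cR$ covers $\{0,1\}^n$ and certifies the relevant inequalities valid on $\I_n$. The lower bound therefore also holds for the model with bounds $0\le y\le x$. It suffices to assume exactness for rational data. Indeed, each function $F_t$ that we certify is a limit of functions that are nonnegative on $\I_n$ and have rational coefficients and the same sign pattern in $Q$.
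\end{remark}

\subsection{Examples}

\begin{example}[A star with one added edge]
Let $G$ be a star with center $0$ in which two leaves $p,q$ are joined. Here $|N|=n-3$ and $\cS$ contains every subset of $N$. By Lemma~\ref{lem:contract} and Proposition~\ref{prop:lower}, the size $s$ of an exact relaxation satisfies
\[
(s+1)^2\ge\frac{2^{n-3}}{n-2}.
\]

The optimization problem itself is easy. Let $Q\succ0$ and fix $y_0$. It is optimal to set $x_j=1$ for a leaf $j\in N$ when
\[
a_j+\min_{y_j\ge0}\bigl\{Q_{jj}y_j^2+(b_j+2Q_{0j}y_0)y_j\bigr\}<0,
\]
and to set $x_j=0$ otherwise. The left side is monotone in $y_0$, so each leaf changes status at most once as $y_0$ increases. Sorting the thresholds leaves at most $n-2$ candidates for $x_N$. With the eight choices on the triangle, (QI) reduces to at most $8(n-2)$ convex quadratic programs.

The $k\times k$ analogue of \textsf{OptPairs}, written by disjunction, has size $\binom nk2^kn^{O(1)}$. It is therefore not exact on this graph unless $k=\Omega(n)$. Adding any further lifted constraints of total size $2^{o(n)}$ does not change this conclusion.\qed
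\end{example}

\begin{example}[Banded matrices and grids]
Paths and cycles have $O(n^2)$ connected sets, so Proposition~\ref{prop:upper} gives compact exact relaxations for them.

For pentadiagonal matrices, take the triangle $\{1,2,3\}$ with vertex $3$ in the role of $0$. The odd vertices $5,7,\dots$, together with any subset of the even vertices $4,6,\dots$, form a member of $\cS$. Hence $(s+1)^2\ge2^{\lfloor n/2\rfloor-1}/(n-2)$.

More generally, a spanning tree with $\ell$ leaves gives $c(G)\ge2^\ell$ for $n\ge3$. Ladders and grids have spanning trees with $\Omega(n)$ leaves. Every connected graph of minimum degree at least three has one with at least $n/4$ leaves \cite{KW}. All these graphs require size $2^{\Omega(n)}$.\qed
\end{example}

\section{Conclusions}\label{sec:concl}

On a connected graph with a cycle, the smallest exact lifted SDP for (QI) has size polynomially equivalent to the number of connected vertex sets. Bounded treewidth does not make it compact, and neither does a polynomial-time algorithm for the problem. One positive cross product is enough for the lower bound.

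The result has several limits. The lower bound does not cover trees, because the term $(y_0+v-w)^2$ needs a cycle. We do not know whether every tree has a compact exact lifted relaxation. The exponents $1/18$ and $2$ do not match. The hard instances have widely separated scales, so the theorem does not conflict with the small gaps observed for \textsf{OptPairs} in \cite{HGA}. Finally, the proof uses the nonnegativity of $y$ and the independence of the constraints from $Q$. It gives no lower bound for formulations built for one fixed matrix, such as those in \cite{WAGK,CFGHL}. On the graphs above, it shows that any compact exact SDP must use the objective data in its constraints.

\end{document}
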